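# Tight Bounds for Strategic Litigation: Selecting Cases and Overturning Precedent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of strategic litigation of Dutz, Shao, Blum and Cohen, a litigator chooses cases for a high court in order to steer the rule that a lower court learns from precedent. We strengthen their three theorems. When the lower court is a support vector machine in $d\ge2$ dimensions, we characterize the rules that can be induced from an arbitrary separable history, including one that the present high court would partly overturn. Barring exact ties, every such rule can be induced with $d+1$ cases, and this number is optimal. The previous bound was $2d+1$, for a smaller class of rules. When the lower court uses nearest neighbor on the line and the goal has $k\ge2$ alternations, we show that the deterministic oracle complexity of choosing optimally among $n$ cases is $\Theta(n\min\{n,k\})$. The previous bound was $O(n^2)$.

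## 1 Introduction

A party who goes to court to change the law cares about the precedent that the decision will leave behind. Older precedent is often the obstacle. A court may no longer believe an earlier ruling and yet leave it standing until a new case makes the conflict unavoidable. Even then the court chooses what to discard, and it may discard a ruling that the litigator was relying on.

Dutz, Shao, Blum and Cohen [4] gave a learning-theoretic model of this process. A high court labels cases by a function $f^*$, a lower court learns from those labels, and a litigator tries to make the learned rule match a goal $g$. For a support vector machine (SVM), they characterize the achievable goals when all precedent agrees with $f^*$. When some precedent does not, they show that goals meeting the same conditions can be achieved with $2d+1$ cases. For nearest neighbor on the line, they find an optimal subset of a pool of $n$ cases with $O(n^2)$ oracle calls.

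Does outdated precedent ever enlarge the set of achievable goals? How many cases does it take to clear that precedent away? Can the litigator control which rulings are lost? Is a quadratic search necessary? We give the following answers.

- **Achievable goals (Theorem 6).** We give a necessary and sufficient condition for achievability from any separable history. Outdated precedent does help: $g$ can then make an obtuse angle with $f^*$, which is otherwise impossible.
- **Number of cases (Theorems 8 and 9).** Our main result is that, barring exact ties, every achievable goal is achieved by a list of at most $d+1$ cases fixed in advance. The court overturns exactly the rulings that the litigator opposes. On some histories $d$ cases are too few, even for an adaptive litigator facing a cooperative court.
- **Ties (Theorem 10).** For tied instances within the scope of [4], the optimal worst-case list length is $d+2$ when the boundaries of $f^*$ and $g$ cross and $2d$ when they are parallel. Both are below $2d+1$.
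- **Case selection on the line (Theorem 2).** If $g$ has $k$ alternations, $O(n\min\{n,k+1\})$ oracle calls suffice. For $k\ge 2$ this is optimal among deterministic algorithms.

Section 2 fixes the model, and Section 3 compares our methods with earlier ones.

## 2 Setting

### 2.1 The Legal System

The model is that of [4]. A *case* is a point $x$, to which the high court gives the label $f^*(x)\in\{-1,+1\}$. There is a finite labeled set $S_h$ of historical precedent. The lower court runs a fixed learning algorithm on all precedent in force. The litigator knows $f^*$, $S_h$ and this algorithm, and has a goal function $g$.

### 2.2 The Two Case Studies

**Nearest neighbor on the line.** Here $S_h$ is labeled by $f^*$, and cases come from a pool $P$ of $n\ge1$ points. A point equidistant from its two neighbors takes the label of the left one. The goal has $k$ *alternations* if it is constant on $k+1$ maximal intervals, and these intervals are known. The litigator wants the learned classifier $f$ to minimize $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. The distribution $\mathcal D$ is accessed through a *discrepancy oracle*, which takes a classifier $f$ and an interval $J$ and returns $\mathcal D(\{x\in J:f(x)\neq g(x)\})$.

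**SVM in $d\ge 2$ dimensions.** Any point of $\mathbb R^d$ may be brought, and the lower court outputs the maximum-margin separator. There are affine functions $\ell,\ell^*$ with unit gradients $w,w^*$ such that
$$g(x)=+1\iff \ell(x)\ge0,\qquad f^*(x)=+1\iff\ell^*(x)\ge0 .$$
Let $\theta$ be the angle between $w$ and $w^*$. If $\theta=0$, let $\delta$ be the distance between the two boundaries. Let $\rho=\min_{(x,y)\in S_h}|\ell(x)|$, with $\rho=\infty$ for an empty history.

### 2.3 Overturning Precedent

An affine function $h$ *separates* a labeled set if $yh(x)>0$ for each of its members $(x,y)$. A finite set is separable exactly when some halfspace is consistent with it, and its separators form an open set. In the SVM setting we require only that $S_h$ be separable, as it must be for the lower court to follow it.

A precedent $(x,y)$ is *sound* if $y=f^*(x)$ and *stale* otherwise. A stale precedent is *friendly* if $y=g(x)$ and *hostile* otherwise.

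Cases are decided one at a time. After adding $(x,f^*(x))$, the high court deletes an inclusion-minimal set of stale precedents whose removal leaves a separable set. It deletes nothing if there is no conflict. The litigator does not control the choice among minimal sets.

**Definition 1.** The goal $g$ is *achievable* if the litigator has a strategy, possibly adaptive, that stops after finitely many cases with SVM output $g$, whichever minimal sets the court chooses. A *list* is a strategy whose cases and their order are fixed in advance.

Without stale precedent this is the notion of achievability in [4, Section 5.1].

## 3 Related Work

The closest work is [4], and we know of no later improvement of its theorems. Its Section 5.1 characterizes achievability without stale precedent by two alternatives. Either $0<\theta<90^\circ$ and no precedent lies in the disagreement region of $f^*$ and $g$ or on the boundary of $g$, or $\theta=0$ and $\rho\ge\delta$. Its Section 6.2 gives the bound $2d+1$ under these conditions, and notes that friendly precedent does no harm in the first alternative. It gives no lower bound and no converse for histories with stale precedent.

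We use two ideas from [4]: the left-to-right dynamic program on the line, and the expulsion of a precedent by enclosing it in the convex hull of new cases. Their construction controls each extra dimension with an opposite pair of points. Ours projects the hostile precedents from one case onto a margin hyperplane and covers the projections with one simplex, whose vertices also serve as support vectors. We must in addition order the cases so that friendly precedent survives, an issue that does not arise under the conditions of [4].

The problem is related to the teaching dimension of Goldman and Kearns [5] and to clean-label attacks [3]. Liu and Zhu [7] teach a separator to an SVM with two points. Koh, Steinhardt and Liang [6] use optimality conditions to obtain poisoning attacks with few distinct points. Deleting a minimal set to restore consistency parallels maxichoice belief revision [1]. On the line, Rohrer and Weber [8] compute a smallest training subset that preserves a nearest neighbor classifier exactly, whereas our target $g$ need not be attainable.

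## 4 Strategic litigation in one dimension

The dynamic program of [4, Section 4.2] examines every pair of cases that could be consecutive in a solution. Most pairs can be discarded without consulting $\mathcal D$. Inside an interval where $g$ is constant, the litigator already knows in which direction a decision boundary ought to move.

**Theorem 2.** *For every $f^*$, $S_h$ and $\mathcal D$, and every goal with $k$ alternations, an optimal subset of a pool of $n$ cases can be found with $O(n\min\{n,k+1\})$ nonadaptive calls to the discrepancy oracle, each on a nearest neighbor classifier.*

*Conversely, let $n\ge4$ and $k\ge2$, and put $t=\lfloor (n-1)/3\rfloor$ and $r=\min\{t,\lfloor k/2\rfloor\}$. Every deterministic algorithm that always finds an optimal subset makes at least $rt-2$ calls on some instance with at most $n$ cases and at most $k$ alternations. This holds even for adaptive calls on arbitrary classifiers.*

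The proof is in Appendix A.

## 5 Strategic litigation in $d$ dimensions

### 5.1 Structural Observations

In both examples $d=2$, $\ell(x)=x_2$ and $\ell^*(x)=(x_1-x_2)/\sqrt2$, so $\theta=135^\circ$.

**Observation 1: A ruling that the court no longer believes can make a goal achievable.** Let $S_h$ consist of the friendly precedent $((-2,1),+1)$. The case $(-2,-1)$ is labeled negative, and SVM then outputs $g$.

**Observation 2: A badly chosen challenge can destroy that opportunity.** Add the hostile precedent $((4,2),-1)$ to this history. The case $(10,3)$ is labeled positive and creates a conflict, since $(4,2)$ is the midpoint of the two positive points. The court may resolve it by deleting $(-2,1)$. By Corollary 7 below, $g$ was achievable before this case and is not achievable afterward.

### 5.2 Which goals are achievable from an arbitrary history?

Fix a candidate margin $\gamma>0$. For $y=\pm1$ define
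$$M_y=\{x:\ell(x)=y\gamma\},\qquad R_y=\{x\in M_y:f^*(x)=y\},$$
$$A_y=\{x\in M_y:(x,y)\in S_h\},\qquad C_y=\operatorname{conv}(R_y\cup A_y).$$
The convex set $R_y$ consists of the support vectors that the litigator can create, and $A_y$ of those that history supplies. Let $\bar x=x-2\ell(x)w$ be the mirror image of $x$ in the boundary of $g$. For $z\in M_-$ we have $\ell^*(\bar z)=\ell^*(z)+2\gamma\cos\theta$.

The maximum-margin hyperplane is the perpendicular bisector of a shortest segment between the convex hulls of the two classes [2]. We use this standard fact in the following form.

**Lemma 3.** *SVM outputs $g$ with margin $\gamma$ on a finite set $S$ if and only if $y\ell(x)\ge\gamma$ for all $(x,y)\in S$, and some point in the convex hull of the negative points of $S$ on $M_-$ has its mirror image in the convex hull of the positive points of $S$ on $M_+$.*

The next lemma describes how the court can resist.

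**Lemma 4.** *For any $(x,y)\in S_h$, the court can keep $(x,y)$ for as long as it is separable together with the sound precedents and the cases brought so far.*

*Proof.* At each step, extend that separable set to a maximal separable subset of the current precedent. The complement is a minimal deletion set, and it contains only stale precedents. ∎

**Definition 5.** A number $\gamma>0$ is a *feasible margin* if:

- (F1) $\gamma\le\rho$;
- (F2) every sound precedent agrees with $g$;
- (F3) some $z\in C_-$ has $\bar z\in C_+$.

Under (F1) and (F2), hostile precedents satisfy $y\ell(x)\le-\gamma$ and all others satisfy $y\ell(x)\ge\gamma$.

**Theorem 6.** *The goal $g$ is achievable if and only if it has a feasible margin. In that case it is achieved by a list of at most $m+2$ cases, where $m$ is the number of hostile precedents.*

*Proof.* **Necessity.** If $S_h\neq\emptyset$, choose $(x_0,y_0)\in S_h$ with $|\ell(x_0)|=\rho$, and let the court protect it as in Lemma 4. Play a winning strategy against this court. Let $S$ be the final precedent and $\gamma$ its margin.

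Suppose $\gamma>\rho$, and take $\tau\in(\rho,\gamma)$. Then $\ell+y_0\tau$ separates $S\cup\{(x_0,y_0)\}$. Since $S$ contains every sound precedent and every case brought, the court has kept $(x_0,y_0)$. This contradicts $|\ell(x_0)|<\gamma$, so (F1) holds.

Sound precedents are never deleted, which gives (F2). Each member of $S$ is labeled by $f^*$ or belongs to $S_h$, so Lemma 3 gives (F3).

**Sufficiency.** Let $v$ separate $S_h$, and put $v_t=v+t\ell$ for $t\geq0$. Each $v_t$ separates the non-hostile precedents. At a hostile point $x$, the sign of $v_t(x)$ changes once, at time $t_x=-v(x)/\ell(x)>0$, from the old label to $g(x)=f^*(x)$. For distinct hostile points, equality of these times is a nontrivial linear condition on $v$. We may therefore perturb $v$ so that the times are distinct.

Bring the hostile points themselves as cases, in increasing order of $t_x$. When $x$ is decided, its old label must be deleted. By induction, everything else in force is separated by $v_t$ for $t$ slightly above $t_x$. So that single deletion is the only minimal one.

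After these $m$ cases, every non-hostile precedent survives, and everything in force satisfies $y\ell(x)\ge\gamma$. Take $z$ from (F3). Since $R_-$ is convex, $z$ is a convex combination of points of $A_-$ and at most one point of $R_-$. The same holds for $\bar z$ with $A_+$ and $R_+$. Bring these at most two points. They cause no conflict, because $\ell$ still separates, and Lemma 3 shows that SVM outputs $g$. ∎

Condition (F3) can be made more explicit. For $0<\theta<180^\circ$, put
$$a=\min(\{0\}\cup\ell^*(A_+)),\qquad b=\max(\{0\}\cup\ell^*(A_-)).$$
Then
$$\{x\in M_+:\ell^*(x)>a\}\subseteq C_+\subseteq\{x:\ell^*(x)\ge a\},\qquad \sup_{C_-}\ell^*=b. \tag{1}$$
Only the first inclusion with $a<0$ needs an argument. Take $x_a\in A_+$ with $\ell^*(x_a)=a$. If $x\in M_+$ and $\ell^*(x)>a$, the ray from $x_a$ through $x$ eventually stays in $R_+$, so $x\in C_+$.

**Corollary 7.** *Suppose $\rho>0$ and (F2) holds.*

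1. *If $0<\theta<90^\circ$, every $\gamma\in(0,\rho)$ is feasible.*
2. *If $\theta=0$ and $\rho>\delta$, every $\gamma\in(\delta,\rho)$ is feasible.*
3. *In all other cases only $\gamma=\rho<\infty$ can be feasible. Unless $\theta=0$ and $\rho=\delta$, this requires a friendly precedent with $|\ell(x)|=\rho$. For $90^\circ\le\theta<180^\circ$, the margin $\rho$ is feasible if $b-a>2\rho|\cos\theta|$ and infeasible if $b-a<2\rho|\cos\theta|$.*

*Proof.* Suppose no friendly precedent lies on $M_+\cup M_-$, as is the case when $\gamma<\rho$. Then $C_y=R_y$, and (F3) asks for $z\in M_-$ with
$$-2\gamma\cos\theta\le\ell^*(z)<0.$$
Such a point exists for $0<\theta<90^\circ$ and does not exist for $\theta\geq90^\circ$. For $\theta=0$ it exists if $\gamma>\delta$ and does not exist if $\gamma<\delta$. The last assertion follows from (1). ∎

At the borderline $\theta=0$, $\rho=\delta>0$, the label that $f^*$ gives to its own boundary matters. If $\ell^*=\ell-\delta$, then (F3) holds. If $\ell^*=\ell+\delta$, then $R_-=\emptyset$, and (F3) needs a friendly precedent on $M_-$. This is a small correction to the condition $\rho\geq\delta$ of [4].

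## 6 Overturning precedent with the fewest cases

The list in Theorem 6 grows with the history. We now remove this dependence.

Call an achievable instance *tie-free* if, for some feasible margin, no hostile precedent lies on $M_+$, on $M_-$, or on the boundary of $f^*$. By Corollary 7, an achievable instance is tie-free unless one of three exact coincidences occurs:

- a hostile precedent lies on the boundary of $f^*$;
- $\theta=0$ and $\rho=\delta$;
- a hostile and a friendly precedent both have $|\ell(x)|=\rho$.

For fixed $f^*$ and $g$, the positions of the historical points that allow any of these form a set of measure zero.

### 6.1 How many cases suffice?

**Theorem 8.** *In every tie-free achievable instance, and for every angle $\theta$, the goal $g$ is achieved by a list of at most $d+1$ cases. Whichever minimal sets the court chooses, it deletes exactly the hostile precedents.*

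*Proof.* Fix a feasible margin $\gamma$ that witnesses tie-freeness. If there is no hostile precedent, the two cases of Theorem 6 suffice, so assume there is one. Let $L=\{w,w^*\}^\perp$. We have $L=\{0\}$ only when $d=2$ and $0<\theta<180^\circ$. Fix a separator $v$ of $S_h$. If $L\neq\{0\}$, perturb $v$ so that it is not constant along $L$.

The list will consist of one point $q$ and the $d$ vertices of a simplex in a margin hyperplane.

**Step 1: choosing $q$.** We find a sign $\sigma$ and a point $q$ with $f^*(q)=g(q)$ and $|\ell(q)|\geq\gamma$ such that:

- (i) For every hostile $(x,y)$, the line through $q$ and $x$ meets $M_\sigma$ at a point $x'\in R_\sigma$, and $\{(x,y),(q,f^*(q)),(x',\sigma)\}$ is not separable.
- (ii) Some $z\in\operatorname{conv}\big((A_{-\sigma}\cup\{q\})\cap M_{-\sigma}\big)$ has $\bar z\in C_\sigma$.
- (iii) If $L\neq\{0\}$, then $f^*(q)v(q)>0$.

In (i), the three collinear points will always have alternating labels.

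*Case $0<\theta<180^\circ$.* Take $\sigma=+1$. The set $M_-\cap\{\ell^*=0\}$ is a translate of $L$. Choose $q_0$ in it, with $v(q_0)<0$ if $L\ne\{0\}$. Let $q\in R_-$ be sufficiently close to $q_0$. In particular, arrange that $v(q)<0$ whenever $v(q_0)<0$, which gives (iii).

A hostile point labeled $-1$ has $\ell(x)>\gamma$ and $\ell^*(x)>0$. One labeled $+1$ has $\ell(x)<-\gamma$ and $\ell^*(x)<0$. In both cases
$$x'=q+\frac{2\gamma}{\ell(x)+\gamma}(x-q),\qquad \ell^*(x')\longrightarrow\frac{2\gamma\,\ell^*(x)}{\ell(x)+\gamma}>0\quad\text{as }q\to q_0. \tag{2}$$
So all the finitely many points $x'$ lie in $R_+$ once $q$ is close enough. If $y=-1$, the coefficient of $x-q$ lies in $(0,1)$, so the positive point $x'$ is between the negative points $q$ and $x$. If $y=+1$, the coefficient is negative, so $q$ is between the positive points $x$ and $x'$. This proves (i).

For (ii), take $z_0$ from (F3). If $z_0\in\operatorname{conv}A_-$, use $z=z_0$. Otherwise a convex representation of $z_0$ gives positive weight to $R_-$, so $\ell^*(z_0)<b$. If $b>0$, let $z$ be a point of $A_-$ attaining $b$. If $b=0$, let $z=q$, with $q$ close enough to $q_0$ that $\ell^*(q)>\ell^*(z_0)$. Either way $\ell^*(\bar z)>\ell^*(\bar z_0)\ge a$, and (1) gives $\bar z\in C_+$.

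*Case $\theta=0$.* Now $f^*$ is a nondecreasing function of $\ell$. Each $R_y$ is therefore $M_y$ or empty, and $R_\sigma=M_\sigma$ for some $\sigma$. If also $R_{-\sigma}=M_{-\sigma}$, put $q$ on $M_{-\sigma}$. Otherwise the boundary of $f^*$ lies on or beyond $M_{-\sigma}$, and we put $q$ slightly beyond that boundary.

In both situations $q$ has label $-\sigma$. By tie-freeness, it is strictly closer to the boundary of $g$ than every hostile point on its side. For a hostile point $x$ on that side, $q$ lies between $x$ and $x'$. For one on the other side, $x'$ lies between $q$ and $x$. This proves (i).

*Case $\theta=180^\circ$.* Now $f^*$ is a nonincreasing function of $\ell$, so $f^*$ and $g$ agree on only one side $\sigma$ of the boundary of $g$. All hostile points lie on that side, have label $-\sigma$, and are strictly between $M_\sigma$ and the boundary of $f^*$. Hence $R_\sigma=M_\sigma$ and $R_{-\sigma}=\emptyset$. Put $q$ on a level set of $\ell$ strictly between the farthest hostile point and the boundary of $f^*$. Every hostile $x$ then lies between $x'$ and $q$, both labeled $\sigma$, which proves (i).

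In the last two cases, (iii) is obtained by sliding $q$ within its level set of $\ell$. Also $C_\sigma=M_\sigma$, so (ii) holds as soon as $q\in M_{-\sigma}$ or $A_{-\sigma}\neq\emptyset$. If $q\notin M_{-\sigma}$, then $R_{-\sigma}=\emptyset$, and (F3) forces $A_{-\sigma}\ne\emptyset$.

**Step 2: choosing the simplex.** Write the point $\bar z$ of (ii) as a convex combination of points of $A_\sigma$ and at most one point of $R_\sigma$. Let $Z\subseteq R_\sigma$ be the finite set consisting of that point, if any, and all the points $x'$.

Choose affine coordinates $t_1,\dots,t_{d-1}$ on $M_\sigma$, all nonnegative on $Z$, subject to two requirements:

- if $0<\theta<180^\circ$, then $t_{d-1}=\ell^*$;
- if $L\neq\{0\}$, then $t_1=B-\sigma v$ for a large constant $B>0$.

When both requirements apply, $d\ge3$. The two functions then have independent linear parts on $M_\sigma$, because $v$ varies along $L$, while $\ell^*$ is constant along $L$ but not on $M_\sigma$. The remaining coordinates are made nonnegative on $Z$ by adding constants.

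For large $T$, the simplex
$$\Delta=\Big\{x\in M_\sigma: t_i(x)\ge0\text{ for all }i,\ \sum_it_i(x)\le T\Big\}$$
satisfies $Z\subseteq\Delta\subseteq R_\sigma$. Let $p_0$ be its vertex with all coordinates zero, and let $p_i$ be its vertex with $t_i=T$. The $d+1$ cases are $q,p_0,\dots,p_{d-1}$. Write $N$ for this set, labeled by $f^*$.

Every separator of $N$ has sign $\sigma$ throughout $\Delta$. By (i),
$$N\cup\{(x,y)\}\text{ is not separable for any hostile }(x,y). \tag{3}$$
Thus no hostile precedent survives all the cases, in any order. If every friendly precedent survives, the final precedent consists of $N$ and the non-hostile part of $S_h$. SVM then outputs $g$, by (ii) and Lemma 3. It remains to choose an order that protects the friendly precedents.

**Step 3: the order when $L\neq\{0\}$.** Bring $p_1$ last. Every other vertex has $t_1=0$, that is, $\sigma v=B>0$. Together with (iii), this shows that $v$ separates $S_h$ and the first $d$ cases, so those cases cause no deletion.

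After the last case, (3) forces the deletion of all hostile precedents. Deleting them suffices, because $\ell$ separates the rest. They therefore form the unique minimal deletion set.

**Step 4: the order when $L=\{0\}$.** Here $d=2$, $\sigma=+1$, $\ell^*(p_0)=0$ and $\ell^*(p_1)=T$. Assume that a friendly precedent exists, since otherwise any order works. Note that $y(\ell(x)\pm\gamma)\ge0$ for every non-hostile precedent. Also, $y\ell^*(x)$ is nonnegative for sound precedents and nonpositive for stale ones.

We first show that one of $p_0,q$ can be brought without conflict. This is clear if $v(p_0)>0$ or $v(q_0)<0$. Otherwise, expand $v$ in a basis of the affine functions on the plane:
$$v=\alpha(\ell-\gamma)+\beta(\ell+\gamma)+\lambda\ell^*.$$
Since $v(p_0)=2\gamma\beta$ and $v(q_0)=-2\gamma\alpha$, we have $\alpha,\beta\le0$. Every non-hostile precedent therefore satisfies $0<yv(x)\le\lambda y\ell^*(x)$. The friendly precedent forces $\lambda<0$, and then there can be no sound precedent.

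By tie-freeness, $y\ell^*(x)<0$ on all hostile precedents. Hence $\eta\ell-\ell^*$ separates $S_h$ for small $\eta>0$. This function is positive at $p_0$, so $p_0$ causes no conflict.

Bring the conflict-free point first, the other of $p_0,q$ second, and $p_1$ third. For a friendly $(x,y)$, barycentric coordinates give numbers $\mu_0,\mu_1,\mu_2$, not all zero, with
$$yh(x)=\mu_0h(p_0)+\mu_1h(p_1)-\mu_2h(q)\quad\text{for every affine }h. \tag{4}$$
Taking $h=\ell-\gamma$ gives $\mu_2\ge0$. Taking $h=\ell^*$ then gives $\mu_1\le0$. Taking $h=\ell+\gamma$ gives $\mu_0+\mu_1\geq0$, so $\mu_0\ge0$.

Let $S'$ be the set that the court retains after the second or third case. We claim that $S'$ is separable together with all friendly precedents. If $S'$ has no hostile member, $\ell$ is a separator. Otherwise take a separator $h$ of $S'$ with $h(p_1)\neq0$. We have $h(p_0)>0>h(q)$, so (3) forces $h(p_1)<0$. By (4), $h$ also separates the friendly precedents. This proves the claim, and by minimality the court has deleted none of them. ∎

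### 6.2 How many cases are necessary?

Let $\operatorname{rk}(S)$ be the largest number of affinely independent points in $S$. Let $S_g$ be the part of $S_h$ that agrees with $g$.

**Theorem 9.** *Every sequence of cases and court responses that ends with SVM output $g$ contains at least $\operatorname{rk}(S_h)-\operatorname{rk}(S_g)$ cases. For every $f^*$ and $g$ with $\theta<90^\circ$, there is a tie-free achievable instance on which this number is $d+1$.*

*Proof.* We show that a minimal deletion never shrinks the affine hull of the precedent. Suppose the court retains $S'$ and deletes a precedent $(x,y)$ outside the affine hull of $S'$. Some affine function vanishes on $S'$ and equals $y$ at $x$. Adding a large multiple of it to a separator of $S'$ gives a separator of $S'\cup\{(x,y)\}$, contrary to minimality.

The final precedent therefore has rank at least $\operatorname{rk}(S_h)$. It consists of members of $S_g$ and the cases brought, and each case adds at most one to the rank. This proves the bound.

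For the instance, take $d+1$ affinely independent points in $\{\ell>\delta,\ \ell^*>0\}$, reading $\delta$ as $0$ if $\theta>0$, and label them all $-1$. Then $S_g=\emptyset$. Corollary 7 supplies a feasible margin below $\rho$, so the instance is achievable and tie-free. ∎

### 6.3 What do ties cost?

Under the conditions of [4], ties can occur only if $0<\theta<90^\circ$, or if $\theta=0$ and $\rho=\delta$. We settle both situations.

**Theorem 10.** *Let $g$ be achievable, with ties allowed.*

1. *If $0<\theta<90^\circ$, a list of at most $d+2$ cases achieves $g$.*
2. *If $\theta=0$ and $\rho=\delta$, a list of at most $2d$ cases achieves $g$.*

*Each bound is optimal for lists.*

*Proof.* **Upper bound in part 1.** Take $0<\gamma<\rho$, and choose $q\in R_-$ close to $M_-\cap\{\ell^*=0\}$. Then $\bar q\in R_+$, since $\cos\theta>0$. Every hostile point labeled $+1$ has $\ell(x)<-\gamma$ and $\ell^*(x)<0$. So (2) gives a point $x'\in R_+$ with $q$ between $x$ and $x'$.

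These points $x'$, the point $\bar q$, and all hostile points labeled $-1$ lie in the wedge $\{\ell\ge\gamma,\ \ell^*\geq0\}$. Extend $\ell-\gamma$ and $\ell^*$ to affine coordinates on $\mathbb R^d$ that are nonnegative on this finite set. As in Step 2, a simplex with $d+1$ vertices in the wedge contains the set. Bring its vertices and $q$. No hostile precedent can survive, and Lemma 3 applies to $q$ and $\bar q$ whether or not friendly precedents are deleted.

**Upper bound in part 2.** The feasible margin is $\gamma=\delta>0$. Suppose first that $\ell^*=\ell+\delta$. Then $M_-$ is the boundary of $f^*$, and it contains no hostile point because $f^*\neq g$ there. The proof of Theorem 8 applies with $\sigma=+1$, since a hostile point on $M_+$ satisfies (i) with $x'=x$. This uses $d+1\le 2d$ cases.

If $\ell^*=\ell-\delta$, then $R_y=M_y$ for both signs. Fix mirror images $z_+\in M_+$ and $z_-\in M_-$. For each $y$, bring the $d$ vertices of a simplex in $M_y$ that contains $z_y$ and meets the segment $[z_{-y},x]$ for every hostile $(x,-y)$. No hostile precedent survives, and Lemma 3 applies to $z_-$ and $z_+$.

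**Lower bounds.** We use histories consisting only of hostile precedents. Let $N$ be the labeled set of a winning list. The final precedent is exactly $N$, so SVM outputs $g$ on $N$, with some margin $\gamma$. By Lemma 4, statement (3) holds for $N$.

We use the following fact. *If a nonconstant affine $h$ satisfies $yh(x)\ge0$ on $N$, and the hostile points on $\{h=0\}$ affinely span that hyperplane, then at least $d$ cases lie on it.*

Indeed, otherwise some hostile $(x_0,y_0)$ on the hyperplane is outside the affine hull of the cases on it. Choose an affine $h'$ that vanishes on those cases and equals $y_0$ at $x_0$. For small $\varepsilon>0$, the function $h+\varepsilon h'+\varepsilon^2\ell$ separates $N\cup\{(x_0,y_0)\}$, contradicting (3).

For part 2, let $\ell^*=\ell-\delta$. Take $d$ negative precedents spanning $\{\ell=\delta\}$ and $d$ positive precedents spanning $\{\ell=-\delta\}$. This history is separated by $-\ell$, and $\delta$ is a feasible margin. Positive cases have $\ell\geq\delta$, so $\gamma\ge\delta$. Applying the fact to $\ell-\delta$ and to $\ell+\delta$ gives $|N|\ge2d$.

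For part 1, put $c=\cos\theta>0$. Take $d$ negative precedents with $\ell>0$ that span $\{\ell^*=0\}$. Add a negative precedent $x_0$ with $\ell^*(x_0)>c\,\ell(x_0)>0$. The goal is achievable by Corollary 7. The fact, applied to $\ell^*$, gives $d$ positive cases on $\{\ell^*=0\}$.

If $|N|\le d+1$, there is just one further case $q$, and it is negative. Lemma 3 gives $\ell(q)=-\gamma$ and $\ell^*(\bar q)=0$, so $\ell^*(q)=-2\gamma c$. The function $h=c(\ell-\gamma)-\ell^*$ is nonnegative on the positive cases, zero at $q$, and negative at $x_0$. Thus $h+\varepsilon\ell$ separates $N\cup\{(x_0,-1)\}$ for small $\varepsilon>0$, contradicting (3). ∎

## 7 Discussion

The court's reluctance to overturn more than it must lies behind both sides of the bound $d+1$. It prevents the affine hull of the precedent from shrinking, which gives the lower bound. It also lets a litigator in dimension at least three prepare $d$ cases that disturb nothing, and then bring one that leaves the court a single choice.

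Some questions remain open. For tied instances outside Theorem 10, where a friendly precedent must serve as a support vector, we characterize achievability but prove only the bound $m+2$. The lower bounds of Theorem 10 concern lists, and adaptivity might help there. The lower bound of Theorem 2 concerns deterministic algorithms. Finally, our orderings rely on free choice of cases. It would be interesting to know whether a safe order can be found efficiently when cases must come from a finite pool.

## Appendix A: Proof of Theorem 2

### A.1 The upper bound

Remove from $P$ any point that is already a precedent. Let $Q$ consist of $P$ and the precedent points. A *link* is a pair $a<b$ in $Q$ with no precedent strictly between them. Its cost is the discrepancy on $(a,b]$ of nearest neighbor trained on $\{a,b\}$.

Add a source with an arc to every $a\in Q$ that has no precedent strictly to its left. The cost of this arc is the discrepancy of the constant $f^*(a)$ on $(-\infty,a]$. Add a sink symmetrically, using the intervals $(a,\infty)$.

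Source-to-sink paths correspond to the nonempty subsets of $Q$ that contain all precedents, and the cost of a path is the error of its subset. Each arc cost takes one oracle call. This is the dynamic program of [4], viewed as a shortest path problem. If $S_h$ is empty, one further call evaluates the default classifier for the empty training set.

For a link $(a,b)$, let $I$ be the maximal interval of constancy of $g$ that contains $(a+b)/2$. Call the link *reducible* if there is a point $p\in P\cap(a,b)$ for which one of the following holds:

1. $a$, $p$ and $b$ have the same label.
2. $f^*(a)\ne f^*(b)=f^*(p)$, the goal equals $f^*(b)$ on $I$, and $(a+p)/2\in I$.
3. $f^*(b)\ne f^*(a)=f^*(p)$, the goal equals $f^*(a)$ on $I$, and $(p+b)/2\in I$.

Suppose a path uses a reducible link, and insert $p$. In the first situation the classifier does not change. In the other two, one boundary moves within $I$, and every point whose label changes receives its label under $g$. The error does not increase. Hence an optimal path with the most vertices uses only irreducible links, and it suffices to find a shortest path among those.

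It remains to count the costs that must be queried. A link between two precedents with no pool point between them lies on every path, so its cost is not needed. All other links have their endpoints among at most $3n$ points, namely the pool points and the nearest precedent on each side of each pool point. The irreducible ones are of three kinds.

- If the endpoints have equal labels, then $b$ is the next point after $a$ with that label. There is at most one such link for each $a$.
- If the labels differ and $g=f^*(b)$ on $I$, then $b$ is the least point to the right of $a$ that has the opposite label and satisfies $(a+b)/2\in I$. There is at most one such link for each pair $(a,I)$.
- If the labels differ and $g=f^*(a)$ on $I$, there is symmetrically at most one link for each pair $(b,I)$.

So at most $\min\{3n(2k+3),\binom{3n}{2}\}$ link costs are needed, together with at most $2(n+1)$ source and sink costs. Reducibility does not depend on $\mathcal D$, so all calls can be chosen in advance. ∎

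### A.2 The lower bound

**The instance.** Let $\eta=1/(4t)$ and $S_h=\emptyset$, and let $f^*$ be positive exactly on $[0,3t]$. The pool consists of the negative points $a_j=-2j$ for $1\le j\le 2t$, the positive points $b_i=2i(1+\eta)$ for $1\le i\le t$, and the negative point $4t$. It has $3t+1\le n$ points. The goal is positive exactly on
$$[-\tfrac12,2t]\ \cup\ \bigcup_{s=2}^{r}[-s+\tfrac12,-s+1),$$
so it has $2r\le k$ alternations. Let $\mathcal D$ be proportional to the following weights, where $1\le i\le t$ and $1\le s\le r$.

| Type | Atom | Value of $g$ | Weight |
|---|---|---|---|
| I | $-s+(i-\frac12)\eta$ | $-1$ | $1$ |
| II | $-s+\frac34$ | $+1$ | $t$ |
| III | $2t+(i-\frac12)(1+\eta)$ | $-1$ | $1$ |
| IV | $-5t,\ t,\ 5t$ | $-1,+1,-1$ | $rt+1$ each |

**There are $rt$ optimal solutions with independent error vectors.** A solution of error weight at most $rt$ classifies all type IV atoms correctly. It must therefore contain some $a_j$, some $b_i$, and the point $4t$. Its positive region is an interval $(\alpha,\beta]$ with
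$$\alpha=-s+i\eta,\qquad\beta=2t+i'(1+\eta).$$
Here $b_i$ and $b_{i'}$ are its first and last positive points, $a_j$ is its last negative point before them, and $s=j-i$.

Type III atoms contribute error weight $i'$. If $1\le s\le r$, then type I contributes $st-i$ and type II contributes $(r-s)t$, for a total error weight of $rt-i+i'$. If $s\le0$ or $s>r$, then types I and II together already contribute $rt$.

Since $i'\ge i$, the optimum is $rt$. It is attained by each of the sets
$$X_{i,s}=\{a_{i+s},\,b_i,\,4t\},\qquad 1\le i\le t,\quad 1\le s\le r.$$
Let $e_{i,s}$ be the indicator vector of the atoms misclassified by $X_{i,s}$. On type I, it marks the rightmost $st-i$ atoms. These $rt$ sets are distinct and nested, so the vectors $e_{i,s}$ are affinely independent.

**Few calls cannot distinguish them.** View $\mathcal D$ as a vector indexed by the atoms. Each oracle answer is a linear function of this vector. Suppose that on $\mathcal D$ a correct deterministic algorithm makes $\nu$ calls and returns a set with error vector $e$.

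Let $U$ be the space of vectors whose entries sum to zero and on which all $\nu$ queried functions vanish. Its codimension is at most $\nu+1$. For every sufficiently small $u\in U$, both $\mathcal D+u$ and $\mathcal D-u$ are distributions on which the algorithm sees the same answers and returns the same set. Correctness gives
$$(e_{i,s}-e)\cdot\mathcal D=0,\qquad (e_{i,s}-e)\cdot(\mathcal D\pm u)\ge0 .$$
Hence every $e_{i,s}-e$ is orthogonal to $U$. These vectors span a space of dimension at least $rt-1$, so $\nu\ge rt-2$. ∎
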